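# Deciding the Existence of Finite Bases of Frontier-Guarded and Frontier-One TGDs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite basis of a finite set of finite relational structures is a finite set of rules that entails exactly those rules, from a given class, that hold in all of the structures. For frontier-guarded and for frontier-one tuple-generating dependencies (TGDs), finite bases need not exist. Hosemann, Jung, Lutz, and Rudolph asked for a characterization of the cases in which they do. We give one for both classes and use it to prove that basis existence is decidable. The problem is in ExpTime, with no bound on arities, and it is PSpace-hard already for a single structure with binary relations. If a basis exists, then one can be constructed in triple exponential time. We also show that, for both classes, a basis exists if and only if the finite models of the valid rules are first-order definable. Finally, we prove that the 3-clique, which was conjectured to have no finite basis of unrestricted TGDs, does have one.

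## 1 Introduction

In a *finite basis problem*, the input is a finite collection of finite structures, and the aim is to summarize all rules that hold in them by finitely many. The problem arises when an ontology or a set of database constraints is to be extracted from data. A finite basis is then a result that misses nothing: every rule of the chosen language that the data satisfies follows from it. For the description logic $\mathcal{EL}$, finite bases always exist (Baader and Distel 2008). For the equations of a finite algebra they do not, and their existence is undecidable. This is McKenzie's (1996) solution of Tarski's finite basis problem.

Hosemann et al. (2025) study finite bases of tuple-generating dependencies (TGDs), also known as existential rules. They observe that a basis of the positive examples solves the ontology fitting problem for all choices of negative examples at once. They prove that guarded TGDs always admit finite bases. This fails for frontier-guarded and for frontier-one TGDs, two central classes with decidable query answering (Baget et al. 2011), even when the input is a single undirected edge. They leave open which inputs have a finite basis in these classes. It is not obvious that there is an effective answer, since rule bodies are arbitrary conjunctive queries and there is no evident bound on the bodies that a basis needs.

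In this article, we answer the question. Let $\mathcal L$ be either of the two classes. As in the work of Hosemann et al., TGDs contain neither constants nor equality, and a basis may not use auxiliary relation symbols.

We first show that a finite $\mathcal L$-basis exists if and only if a certain kind of local consistency guarantees the existence of homomorphisms into the input structures. We also show that nothing is gained by admitting arbitrary first-order sentences as axioms, even if only finite models matter. It follows that a set of structures has a finite basis if and only if each of its members does.

We then prove that local consistency can fail to be sufficient for only two reasons. Either an input structure lacks certain homomorphisms from its power structure, or there are arbitrarily long *chains*. A chain is a tree-like obstruction that disappears when either of two distant facts is removed.

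Both reasons can be detected effectively. This gives our main result: **finite $\mathcal L$-basis existence is decidable in ExpTime**, and a basis can be constructed whenever there is one. For comparison, fitting $\mathcal L$-ontology existence is coNExpTime-complete (Hosemann et al. 2025). For structures whose relations are partial injections, we show that a basis exists exactly when the structure is aperiodic as an automaton. This yields PSpace-hardness. We do not close the gap between the two bounds.

Unrestricted TGDs behave differently. Hosemann et al. conjecture that the 3-clique has no finite basis of unrestricted TGDs. We prove that it has one.

The Appendix contains all proofs that are not given in the main text.

**Related Work.** Console, Kolaitis, and Pieris (2021) and Calautti, Console, and Pieris (2025) use closure and locality properties to characterize the classes of structures that are finitely axiomatizable by various kinds of rules. These results concern arbitrary classes and do not give a decision procedure for the theory of a given finite structure.

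Technically closest is the work on rewritability of constraint satisfaction problems. Feder and Vardi (1998) and Dalmau and Pearson (1999) characterize solvability by arc consistency through the power structure. Larose, Loten, and Tardif (2007) decide first-order definability, and from them we take the idea of deleting two distant parts of a minimal obstruction. Feier, Kuusisto, and Lutz (2019) use structures of high girth to decide rewritability of monadic disjunctive Datalog into monadic Datalog, which is a close relative of frontier-one TGDs. They consider neither bases nor guarded frontiers.

Our notion of local consistency is a one-directional, bounded form of the bisimulations for unary negation (ten Cate and Segoufin 2013) and guarded negation (Bárány, ten Cate, and Segoufin 2015). The rule heads in our bases are the diversified products of Hosemann et al. (2025).

## 2 Preliminaries

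**Instance, Homomorphism.** A *schema* $\mathcal S$ is a finite set of relation symbols of positive arity. An *instance* $G$ is a set of facts $R(a_1,\dots,a_k)$ over $\mathcal S$, and $\mathsf{adom}(G)$ is the set of values that occur in it. Homomorphisms and direct products are defined as usual. For a set $M$ of values, we write $G\to_M G'$ if some homomorphism from $G$ to $G'$ is the identity on $M\cap\mathsf{adom}(G)$.

**TGDs.** We identify conjunctions of atoms with finite instances. A *TGD* $\varphi\Rightarrow\psi$ has a non-empty body $\varphi$ and a head $\psi$. The variables of $\varphi$ are universally quantified and the remaining variables of $\psi$ are existentially quantified. The shared variables form the *frontier*. A TGD is *frontier-guarded* (an FGTGD) if some body atom contains the frontier, and *frontier-one* (an F1TGD) if the frontier has at most one variable.

We may assume that frontiers are non-empty. Otherwise, add to the head a copy of a body atom in which all variables but one are fresh. Throughout, $\mathcal L\in\{\mathrm{FGTGD},\mathrm{F1TGD}\}$.

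**Finite Bases.** Let $\mathsf H$ be a non-empty finite set of non-empty finite $\mathcal S$-instances, with pairwise disjoint domains. Let $\mathrm{Th}_{\mathcal L}(\mathsf H)$ be the set of $\mathcal L$-TGDs over $\mathcal S$ that hold in all members of $\mathsf H$. A *finite $\mathcal L$-basis* of $\mathsf H$ is a finite subset of $\mathrm{Th}_{\mathcal L}(\mathsf H)$ that entails all of $\mathrm{Th}_{\mathcal L}(\mathsf H)$. Finite bases of unrestricted TGDs are defined in the same way. We study the following problem.

> **Problem:** $\mathcal L$-basis existence
> **Input:** A schema $\mathcal S$, with arities in unary, and a set $\mathsf H$ as above.
> **Question:** Does $\mathsf H$ have a finite $\mathcal L$-basis?

We use $s\ge2$ for the size of the input. It bounds the number of symbols, their arities, and the total numbers of facts and of values in $\mathsf H$.

**Sites.** Sites are the sets to which a frontier can be mapped. For $\mathcal L=\mathrm{FGTGD}$, a *site* of a fact is a non-empty set of values of that fact. For $\mathcal L=\mathrm{F1TGD}$, it is a singleton of this kind. A site of an instance is a site of one of its facts. Our general proofs distinguish the two classes only through this definition.

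**Valuations, Definable Sets.** A *valuation* of a non-empty finite set $M$ is a map $f:M\to\mathsf{adom}(I)$ with $I\in\mathsf H$. We denote this $I$ by $I_f$. For a set $U$ of valuations, $U|_N$ is the set of their restrictions to $N$. For a finite instance $Q$, let $[Q]_M$ be the set of valuations $f$ of $M$ that agree with some homomorphism $Q\to I_f$ wherever both are defined. Sets of the form $[Q]_M$ are *definable*.

Every set $U$ of valuations of $M$ gives rise to an instance $Q_U$. Let $\Pi=\prod_{f\in U}I_f$, where the empty product has one value and all facts over it. Add the elements of $M$ to the Cartesian domain of $\Pi$ as new values. Let $\pi$ map $m\in M$ to $(f(m))_{f\in U}$ and fix all other values. Then
$$Q_U=\{R(\bar c)\mid R(\pi(\bar c))\in\Pi\}.$$

**Lemma 1.** *Let $U$ be a set of valuations of $M$.*

1. *For every finite $Q$, we have $U\subseteq[Q]_M$ if and only if $Q\to_M Q_U$.*
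2. *$\mathrm{cl}(U):=[Q_U]_M$ is the least definable set that contains $U$.*
3. *$Q_U$ satisfies every TGD that holds in all members of $\mathsf H$.*

## 3 Finite Bases and Locality

An *annotation* $\lambda$ of an instance $G$ assigns to each site $M$ of $G$ a set $\lambda(M)$ of valuations of $M$. It is *definable* if all these sets are. Annotated instances are finite unless stated otherwise, and subinstances inherit the annotation.

A *solution* of $G$ is a homomorphism $h$ from $G$ to a member of $\mathsf H$ such that $h|_M\in\lambda(M)$ for all sites $M$. We write $\mathrm{Sol}(G,\lambda)$ for the set of solutions. We say that $G$ is

- *exact at $M$* if every $f\in\lambda(M)$ extends to a solution;
- *exact* if it is exact at all its sites;
- *$n$-exact*, for $n\ge 1$, if all its subinstances with at most $n$ facts are exact.

The set $\mathsf H$ is *$n$-local* if, in every $n$-exact annotated instance $G$, every valuation $f\in\lambda(M)$ of every site $M$ extends to a homomorphism $G\to I_f$. It is *local* if it is $n$-local for some $n$.

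**Theorem 1.** *For $\mathcal L\in\{\mathrm{FGTGD},\mathrm{F1TGD}\}$, the following are equivalent:*

1. *$\mathsf H$ has a finite $\mathcal L$-basis;*
2. *some first-order sentence has the same finite models as $\mathrm{Th}_{\mathcal L}(\mathsf H)$;*
3. *$\mathsf H$ is local.*

**Example 1.** Let $I_2=\{R(a,b),R(b,a)\}$. Take a directed cycle of odd length greater than $n$. Annotate each site with all valuations that extend to a homomorphism of an edge containing it. The result is $n$-exact but has no homomorphism to $I_2$. We recover the result of Hosemann et al. that $I_2$ has no finite basis in either class.

Now let $I_\le=\{R(0,0),R(0,1),R(1,1),A(0),B(1)\}$. For F1TGD, consider a 2-exact annotation with some non-empty set. Then all its sets are non-empty. Choosing the least admitted value everywhere gives a homomorphism, and so does choosing the greatest. Thus $I_\le$ has a finite F1TGD-basis. It has no finite FGTGD-basis: a long directed cycle, annotated as before, is $n$-exact, but no homomorphism maps one of its edges to $(0,1)$.

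An annotation is $n$-exact if and only if, for each $I\in\mathsf H$, its restriction to the valuations into $I$ is $n$-exact. This gives the following.

**Corollary 1.** *$\mathsf H$ has a finite $\mathcal L$-basis if and only if every member of $\mathsf H$ has one over the same schema.*

An ontology *fits* positive examples $\mathsf H$ and a negative example $N$ if it holds in all members of $\mathsf H$ and fails in $N$. A fitting $\mathcal L$-ontology exists exactly if $N\not\models\mathrm{Th}_{\mathcal L}(\mathsf H)$. Hence Theorem 1 also yields the following.

**Corollary 2.** *For fixed $\mathsf H$, the class of finite $N$ that admit a fitting $\mathcal L$-ontology is first-order definable if and only if $\mathsf H$ has a finite $\mathcal L$-basis.*

We next describe the basis behind Theorem 1. Let $\lambda$ be a definable annotation of $G$. The *expansion* $G^\lambda$ is obtained from $G$ by adding a copy of $Q_{\lambda(N)}$ for each fact of $G$ and each site $N$ of that fact. The values of the copy outside $N$ are fresh. By Lemma 1, the solutions of $G$ are the restrictions of the homomorphisms from $G^\lambda$ to members of $\mathsf H$. In particular,
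$$\mathrm{Sol}(G,\lambda)|_M=[G^\lambda]_M$$
is definable for every site $M$.

The ontology $\mathcal O_n$ contains, up to renaming, the following TGDs with frontier $M$:

1. $\alpha\Rightarrow Q_V$, for every fact $\alpha$ and site $M$ of $\alpha$, where $V=[\{\alpha\}]_M$;
2. $G^\lambda\Rightarrow Q_V$, for every definably annotated $G$ with at most $n$ facts and every site $M$ of $G$, where $V=[G^\lambda]_M$.

This is a finite subset of $\mathrm{Th}_{\mathcal L}(\mathsf H)$. We show in the Appendix that it is a basis whenever $\mathsf H$ is $n$-local.

## 4 Characterizing Basis Existence

Locality quantifies over all $n$ and all instances. We now replace it by two conditions that can be checked.

The *power instance* $\mathcal P(I)$ of $I$ has non-empty subsets of $\mathsf{adom}(I)$ as values. For each symbol $R$ and each non-empty set $T$ of $R$-tuples of $I$, it contains the fact $R(T_1,\dots,T_k)$, where $T_i$ is the $i$-th projection of $T$.

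For a set $M$ of values, the *$M$-incidence graph* of $G$ is the simple bipartite graph on the facts of $G$ and the values of $G$ outside $M$ that joins each fact to its values. We call $G$ an *$M$-forest* or an *$M$-tree* if this graph is a forest or a tree, respectively.

A *chain* for $\mathsf H$ consists of a definably annotated instance $G\cup\{\alpha\}$, a site $M$ of $\alpha$, and distinct facts $\beta,\gamma\in G$ such that:

- **(C1)** $G$ is an $M$-tree and shares only values from $M$ with $\alpha$;
- **(C2)** removing $\beta$ from $G\cup\{\alpha\}$ gives an exact instance, and so does removing $\gamma$;
- **(C3)** $G\cup\{\alpha\}$ fails to be exact at $M$ or at some site of $\gamma$.

Its *length* is the number of facts on the path from $\beta$ to $\gamma$, including these two.

**Theorem 2.** *For $\mathcal L\in\{\mathrm{FGTGD},\mathrm{F1TGD}\}$, the set $\mathsf H$ has a finite $\mathcal L$-basis if and only if the following conditions are satisfied:*

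1. *for every $I\in\mathsf H$ and every site $A$ of $I$, there is a homomorphism $g:\mathcal P(I)\to I$ with $g(\{a\})=a$ for all $a\in A$;*
2. *the lengths of the chains for $\mathsf H$ are bounded.*

**Example 2.** If a binary relation of $I$ has a directed cycle, then it has a loop in $\mathcal P(I)$. If it has no loop in $I$, Condition 1 fails and $I$ has no finite basis in either class. This applies to every loopless undirected graph with an edge.

The instance $I_\le$ satisfies Condition 1, with $g=\min$. For FGTGD, it violates Condition 2. In the cycle from Example 1, let $\alpha$ be an edge, $M$ its two values, and $G$ the remaining path. Let $\beta$ and $\gamma$ be the first and last edges of that path.

The necessity of Condition 1 is proved using instances that have high girth outside a single site. Conversely, Condition 1 allows us to unfold any counterexample to locality into an $M$-forest. A minimal counterexample inside that forest has bounded degree, so it is either small or a long chain.

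## 5 The Complexity of Basis Existence

Our main result is the following.

**Theorem 3.** *For $\mathcal L\in\{\mathrm{FGTGD},\mathrm{F1TGD}\}$, $\mathcal L$-basis existence is decidable in ExpTime. If a finite $\mathcal L$-basis exists, then one can be constructed in triple exponential time.*

Exactness is a statement about all valuations of all sites. In an $M$-forest, however, it has a certificate that assigns to each value $c$ one set of valuations of $M\cup\{c\}$. By (C2), a chain needs only two such certificates. One further set per value suffices to verify (C3). Chains are therefore generated by a tree grammar with single exponentially many states, and Condition 2 reduces to finding a cycle in a graph on these states.

A second obstacle is that annotations must be definable. Testing definability means deciding homomorphisms from a product of exponential size. Once Condition 1 has been verified, arc consistency decides these deterministically.

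We now turn to the lower bound. Call $I$ *injective* if all relations are binary and each is the graph of a partial injective function. A word $w$ over the relation symbols and their inverses then acts as a partial injection $a\mapsto a\cdot w$. The instance is *aperiodic* if $a\cdot w^m=a$ with $m\ge1$ always implies $a\cdot w=a$.

**Theorem 4.** *For $\mathcal L\in\{\mathrm{FGTGD},\mathrm{F1TGD}\}$, a finite injective instance has a finite $\mathcal L$-basis if and only if it is aperiodic.*

The transition graph of an inverse finite automaton is an injective instance. Deciding whether such an automaton is aperiodic is PSpace-complete (Birget et al. 2000).

**Corollary 3.** *FGTGD-basis existence and F1TGD-basis existence are PSpace-hard, already for a single instance with only binary relations.*

## 6 A Finite Basis for the 3-Clique

Let $J=\{R(u,v)\mid u,v\in\{0,1,2\},\ u\ne v\}$. By Example 2, $J$ has no finite FGTGD-basis and no finite F1TGD-basis. Hosemann et al. show that it has no finite basis of full TGDs, and they conjecture the same for unrestricted TGDs.

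**Theorem 5.** *$J$ has a finite basis of unrestricted TGDs.*

With a triangle as parameters, conjunctive queries define the field $\mathbb F_3$ in $J$. Finitely many TGDs then force every model to be, up to duplication of values, a directed union of powers of $J$. These TGDs have unguarded frontiers.

## 7 Conclusion

We have characterized the finite sets of finite instances that have a finite basis of frontier-guarded or of frontier-one TGDs, and we have shown that both properties are decidable. Two quantitative questions remain. The first is the exact complexity, between PSpace and ExpTime. The second is the size of smallest bases, for which we have no lower bound that matches the triple exponential construction. It would also be interesting to treat TGDs with at most two frontier variables. Our proofs do not cover them, because attaching a rule head then creates sites that join new values to arbitrary old ones.

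## References

Baader, F., and Distel, F. 2008. A finite basis for the set of EL-implications holding in a finite model. In *Proc. ICFCA*.

Baget, J.-F.; Leclère, M.; Mugnier, M.-L.; and Salvat, E. 2011. On rules with existential variables: Walking the decidability line. *Artif. Intell.* 175.

Bárány, V.; ten Cate, B.; and Segoufin, L. 2015. Guarded negation. *J. ACM* 62(3).

Birget, J.-C.; Margolis, S.; Meakin, J.; and Weil, P. 2000. PSPACE-complete problems for subgroups of free groups and inverse finite automata. *Theor. Comput. Sci.* 242.

Calautti, M.; Console, M.; and Pieris, A. 2025. Finite axiomatizability by disjunctive existential rules. arXiv:2508.11946.

ten Cate, B., and Segoufin, L. 2013. Unary negation. *Log. Methods Comput. Sci.* 9(3).

Chen, H., and Larose, B. 2017. Asking the metaquestions in constraint tractability. *ACM Trans. Comput. Theory* 9(3).

Console, M.; Kolaitis, P. G.; and Pieris, A. 2021. Model-theoretic characterizations of rule-based ontologies. In *Proc. PODS*.

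Dalmau, V., and Pearson, J. 1999. Closure functions and width 1 problems. In *Proc. CP*.

Feder, T., and Vardi, M. Y. 1998. The computational structure of monotone monadic SNP and constraint satisfaction: A study through Datalog and group theory. *SIAM J. Comput.* 28(1).

Feier, C.; Kuusisto, A.; and Lutz, C. 2019. Rewritability in monadic disjunctive Datalog, MMSNP, and expressive description logics. *Log. Methods Comput. Sci.* 15(2).

Greenwell, D., and Lovász, L. 1974. Applications of product colouring. *Acta Math. Acad. Sci. Hungar.* 25.

Hosemann, S.; Jung, J. C.; Lutz, C.; and Rudolph, S. 2025. Fitting ontologies and constraints to relational structures. arXiv:2508.13176.

Larose, B.; Loten, C.; and Tardif, C. 2007. A characterisation of first-order constraint satisfaction problems. *Log. Methods Comput. Sci.* 3(4).

McKenzie, R. 1996. Tarski's finite basis problem is undecidable. *Int. J. Algebra Comput.* 6.

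Rossman, B. 2008. Homomorphism preservation theorems. *J. ACM* 55(3).

## A Some Basic Lemmas

*Proof of Lemma 1.* For Point 1, assume $U\subseteq[Q]_M$. Choose a witnessing homomorphism $Q\to I_f$ for each $f\in U$. Together they form a homomorphism $Q\to\Pi$ that agrees with $\pi$ on $M$. Redefining it as the identity on $M$ shows $Q\to_M Q_U$. For the converse, compose with $\pi$ and the projections of $\Pi$.

Point 1 gives $U\subseteq[Q_U]_M$. It also shows that $U\subseteq[Q]_M$ implies $[Q_U]_M\subseteq[Q]_M$. This proves Point 2.

For Point 3, TGDs are preserved under products, including the empty one. A match of a body in $Q_U$ is sent by $\pi$ to a match in $\Pi$. By the definition of $Q_U$, the witnesses for the head in $\Pi$ are also witnesses for the original match. ∎

Let $G$ be annotated and let $p:F\to G$ be a homomorphism that is injective on the values of each fact. It maps each site $N$ of $F$ bijectively to a site of $G$. Annotate $N$ with $\{f\circ p|_N\mid f\in\lambda(p(N))\}$. We call the result a *pullback* of $G$. Pullbacks preserve definability of the annotation, and subinstances are a special case of pullbacks.

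**Lemma 2.**

1. *Pullbacks preserve exactness and $n$-exactness.*
2. *Let $G_1\cup G_2$ be annotated, and let the common values of $G_1$ and $G_2$ form a site $M$ of both. If $G_1$ and $G_2$ are exact, then so is $G_1\cup G_2$.*
3. *Let $G_1\cup G_2\cup\{\alpha\}$ be annotated, let $M$ be a site of $\alpha$, and let the three parts pairwise share only values from $M$. If $G_1\cup\{\alpha\}$ and $G_2\cup\{\alpha\}$ are exact, then so is their union.*

*Proof.* For Point 1, let $F'\subseteq F$. Then $p(F')$ has at most as many facts as $F'$, and its solutions compose with $p$ to solutions of $F'$.

For Points 2 and 3, a solution of one side restricts to an element of $\lambda(M)$. This extends to a solution of the other side. Combine the two, keeping the first solution on $\alpha$ in Point 3. ∎

## B Proofs for Section 3

Call an annotation of an instance $B$ *realized* if $Q_{\lambda(N)}\to_N B$ for every site $N$ of $B$.

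**Lemma 3.** *Let $B$ be a possibly infinite instance with a realized $n$-exact annotation. Then $B$ satisfies every TGD in $\mathrm{Th}_{\mathcal L}(\mathsf H)$ that has at most $n$ body atoms.*

*Proof.* Let $\varphi\Rightarrow\psi$ be such a TGD and $h:\varphi\to B$ a homomorphism. The image $M$ of the frontier is a site of $h(\varphi)$. Obtain $\psi'$ from $\psi$ by replacing the frontier variables with their images.

Since $h(\varphi)$ is exact, every $f\in\lambda(M)$ extends to a homomorphism $h(\varphi)\to I_f$. As $I_f$ satisfies the TGD, we get $f\in[\psi']_M$. By Lemma 1, $\psi'\to_M Q_{\lambda(M)}\to_M B$. ∎

**Lemma 4.** *Every definable $n$-exact annotation $\lambda$ of $G$ extends to a realized $n$-exact annotation of $G^\lambda$.*

*Proof.* Let $Q$ be the copy of $Q_{\lambda(N)}$ added for a fact $\delta$ and a site $N$ of $\delta$. Annotate each site $N'$ of $Q$ with $[Q]_{N'}$. This makes $Q$ exact.

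Since $\{\delta\}$ is exact, we have $\lambda(N)\subseteq[\{\delta\}]_N$. Lemma 1 gives $\{\delta\}\to_N Q$, so $N$ is a site of $Q$. Every site that $Q$ shares with $G$ or with another copy is a subset $N'$ of $N$. For such a site,
$$[Q]_{N'}=\lambda(N)|_{N'}=\lambda(N'),$$
by definability of $\lambda(N)$ and exactness of $\{\delta\}$. Thus the extended annotation is well defined.

It is realized at the sites of $G$ by construction. For a site $N'$ of a copy $Q$, the TGD $Q\Rightarrow Q_{[Q]_{N'}}$ with frontier $N'$ holds in $\mathsf H$. By Lemma 1, it holds in $Q$. So the annotation is also realized at $N'$.

Finally, let $F\subseteq G^\lambda$ have at most $n$ facts. For each fact in $F\setminus G$, choose a copy that contains it. Let $G'$ consist of $F\cap G$ and the facts for which the chosen copies were added. Then $|G'|\le n$, so $G'$ is exact. By Lemma 2(2), adding the chosen copies one at a time preserves exactness. The result contains $F$. ∎

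**Lemma 5.** *$\mathsf H$ is $n$-local if and only if every definably annotated $n$-exact instance is exact.*

*Proof.* "⇒". Let $(G,\lambda)$ be definable and $n$-exact. By Lemma 4 and $n$-locality, each $f\in\lambda(M)$ extends to a homomorphism on $G^\lambda$. Its restriction to $G$ is a solution.

"⇐". Let $\lambda$ be any $n$-exact annotation of $G$, and set $\lambda'(N)=\mathrm{cl}(\lambda(N))$. Let $F\subseteq G$ have at most $n$ facts and let $N$ be a site of $F$. The set $\mathrm{Sol}(F,\lambda')|_N$ is definable, contains $\lambda(N)$, and is contained in $\lambda'(N)$. So it equals $\lambda'(N)$. Thus $\lambda'$ is $n$-exact, and therefore exact. In particular, each $f\in\lambda(M)$ extends to a homomorphism on $G$. ∎

Let $n_0$ exceed the number of facts in $Q_V$, for every set $V$ of valuations of a set with at most $s$ elements.

**Lemma 6.** *A definably annotated instance $G$ is exact if and only if it is $n_0$-exact and $G^\lambda\models\mathrm{Th}_{\mathcal L}(\mathsf H)$.*

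*Proof.* "⇒" follows from Lemmas 3 and 4, applied for all $n$.

"⇐". Let $M$ be a site of $G$ and $V=[G^\lambda]_M$. The TGD $G^\lambda\Rightarrow Q_V$ with frontier $M$ belongs to $\mathrm{Th}_{\mathcal L}(\mathsf H)$. Hence $Q_V\to_M G^\lambda$. The image of this homomorphism, together with a fact that has site $M$, contains at most $n_0$ facts. By Lemma 4, it is exact. Therefore
$$\lambda(M)\subseteq[Q_V]_M=V=\mathrm{Sol}(G,\lambda)|_M.\qquad∎$$

*Proof of Theorem 1.* "1 ⇒ 2" is immediate.

"3 ⇒ 1". Let $\mathsf H$ be $n$-local and let $B\models\mathcal O_n$. For each site $M$ of $B$, let $\lambda(M)$ be inclusion-minimal among the definable sets $U$ with $Q_U\to_M B$. Such sets exist by the rules of the first kind.

Let $G\subseteq B$ have at most $n$ facts, let $M$ be a site of $G$, and put $V=[G^\lambda]_M$. The inclusion of $G$ in $B$ extends to a homomorphism $G^\lambda\to B$. A rule of the second kind yields $Q_V\to_M B$. Since $V\subseteq\lambda(M)$, minimality gives $V=\lambda(M)$. So $\lambda$ is $n$-exact.

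By Lemma 5, all finite subinstances of $B$ are exact. Lemma 3 now shows $B\models\mathrm{Th}_{\mathcal L}(\mathsf H)$.

"2 ⇒ 3". We use Rossman's (2008) theorem: a first-order sentence that is preserved under homomorphisms between finite structures is equivalent, on finite structures, to a union of conjunctive queries.

Let $\mathcal S^+$ have one symbol for each definably annotated single fact, up to renaming. Its arguments are the distinct values of the fact, in order of first occurrence. Each definably annotated instance has an obvious code over $\mathcal S^+$. An $\mathcal S^+$-instance is a code if and only if no fact repeats a value and any two facts assign the same annotation to their common sites. This is a first-order property.

Call a finite $\mathcal S^+$-instance *good* if it is the code of an exact instance. Being $n_0$-exact is a first-order property of codes. The expansion is first-order interpretable in the code, since it adds a fixed finite gadget for each fact. By Point 2 and Lemma 6, goodness is first-order definable.

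A finite instance with a homomorphism to a good instance is the code of a pullback, so it is good by Lemma 2(1). Rossman's theorem thus applies to the negation of goodness. It yields an $n$ such that every instance that is not good has a subinstance with at most $n$ facts that is not good. By Lemma 5, $\mathsf H$ is $n$-local. ∎

## C Proofs for Section 4

We use the sparse incomparability lemma (Feder and Vardi 1998). It states that if $F$ and $T$ are finite and $F\not\to T$, then for every $n$ there is a finite $F'$ of girth greater than $n$ with $F'\to F$ and $F'\not\to T$. Girth greater than $n$ means that no fact repeats a value and that any at most $n$ facts have an acyclic incidence graph.

**Lemma 7.** *If $\mathsf H$ is local, then Condition 1 of Theorem 2 holds.*

*Proof.* Let $\mathsf H$ be $n$-local, where we may assume $n\ge2$. Let $A$ be a site of $I\in\mathsf H$. Then $M=\{\{a\}\mid a\in A\}$ is a site of $\mathcal P(I)$. Suppose that the map $f(\{a\})=a$ on $M$ does not extend to a homomorphism $\mathcal P(I)\to I$.

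The map $f$ preserves all facts of $\mathcal P(I)$ that use only values from $M$. View each other fact as a fact on its positions with values outside $M$. Use a new symbol that records the old symbol and the values from $M$ with their positions. Interpret the new symbols in $I$ by filling those positions according to $f$. Apply sparse incomparability to the two resulting instances and translate back.

This gives an instance $G$ and a homomorphism $\ell:G\to\mathcal P(I)$ that is the identity on $M$, such that:

- no homomorphism $G\to I$ agrees with $f$;
- no fact of $G$ repeats a value outside $M$;
- any at most $n$ facts of $G$ form an $M$-forest.

Add to $G$ a copy of a fact of $\mathcal P(I)$ with site $M$, using distinct fresh values at all positions whose value is outside $M$. Extend $\ell$ accordingly. The three properties persist, and $M$ is now a site of $G$.

Call a homomorphism from a subinstance of $G$ to $I$ *listed* if it maps each value $c$ into $\ell(c)$. By the definition of $\mathcal P(I)$, each fact has a listed homomorphism. Moreover, any one of its values $c$ can be given any prescribed image in $\ell(c)$. Here we use that the only repeated values lie in $M$ and have singleton lists. By propagation along the forest, a listed homomorphism of a fact extends to a listed homomorphism of any $M$-forest in $G$ that contains the fact.

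For a site $N$ of a fact $\delta$, let $\lambda(N)$ consist of the restrictions to $N$ of the listed homomorphisms of $\delta$. This does not depend on $\delta$. Indeed, if two distinct facts have site $N$, then $|N\setminus M|\le1$, and for both facts we obtain all maps on $N$ that respect the lists.

All listed homomorphisms are solutions for $\lambda$, so $G$ is $n$-exact. As $f\in\lambda(M)$, locality yields a homomorphism $G\to I$ that extends $f$. This is a contradiction. ∎

**Lemma 8.** *A chain of length $k$ is $(k-1)$-exact.*

*Proof.* A subinstance with fewer than $k$ facts omits some fact $\delta$ on the path from $\beta$ to $\gamma$. Every component of the $M$-forest $G\setminus\{\delta\}$ omits $\beta$ or $\gamma$. By (C2), each component is exact when taken together with $\alpha$. By Lemma 2(3), so is $(G\setminus\{\delta\})\cup\{\alpha\}$. ∎

**Lemma 9.** *Assume Condition 1. Let $G$ be definably annotated and not exact at $M$. Then $G$ has a pullback $F\cup\{\alpha\}$ that is not exact, where $M$ is a site of $\alpha$, and $F$ is an $M$-forest that shares only values from $M$ with $\alpha$.*

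*Proof.* Choose $f\in\lambda(M)$ that does not extend to a solution, and let $I=I_f$. An *unfolding* is a finite $M$-forest that is a pullback of $G$ along a map that fixes $M$ and sends no other value into $M$. An *$f$-solution* is a solution into $I$ that agrees with $f$.

It suffices to find an unfolding $F$ without an $f$-solution. We can then take as $\alpha$ a fact of $G$ with site $M$, with its other values renamed apart. So suppose that every unfolding has an $f$-solution.

For $m\in M$, put $\ell(m)=\{f(m)\}$. For any other value $c$ of $G$, let $\ell(c)$ be the set of all $a\in\mathsf{adom}(I)$ with the following property: for every unfolding and every preimage $e$ of $c$ in it, some $f$-solution maps $e$ to $a$.

Finitely many unfoldings, each with a chosen preimage of $c$, suffice to exclude all $a\notin\ell(c)$. Make them disjoint outside $M$ and identify the chosen preimages. This gives an unfolding $F_c$ whose $f$-solutions all map the identified value into $\ell(c)$.

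For a fact $\delta$ of $G$, let $S_\delta$ be the set of $f$-solutions of $\delta$ that map each value $c$ into $\ell(c)$. Attaching a copy of $F_c$ at each value $c\notin M$ of $\delta$ gives another unfolding. It follows that $S_\delta\ne\emptyset$ and that $\{h(c)\mid h\in S_\delta\}=\ell(c)$ for each value $c$ of $\delta$. Hence $\ell$ is a homomorphism $G\to\mathcal P(I)$.

We extend $\ell$ to $G^\lambda$. Consider the copy $Q$ added for $\delta$ and $N$. Each element of $S_\delta|_N$ belongs to $\lambda(N)=[Q]_N$, so we can choose a homomorphism $Q\to I$ that agrees with it. Send each value of $Q$ to the set of its images under the chosen homomorphisms. This is a homomorphism to $\mathcal P(I)$, and it agrees with $\ell$ on $N$.

The set $f(M)$ is a site of $I$, because $S_\delta\neq\emptyset$ for a fact $\delta$ with site $M$. Let $g$ be the homomorphism that Condition 1 provides for this site. Then $g\circ\ell$ maps $G^\lambda$ to $I$ and extends $f$. This contradicts the choice of $f$. ∎

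**Lemma 10.** *If Condition 1 holds and all chains have length at most $k$, where $k\ge1$, then $\mathsf H$ is $s^{3k}$-local.*

*Proof.* Let $n=s^{3k}$ and suppose that $\mathsf H$ is not $n$-local. Lemmas 5, 9, and 2(1) give an instance $F\cup\{\alpha\}$ as in Lemma 9 that is definably annotated, $n$-exact, and not exact. Choose $G\subseteq F$ minimal such that $G\cup\{\alpha\}$ is not exact. Then $|G|\ge n$. By Lemma 2(3), $G$ is an $M$-tree.

If exactness fails at a site of a fact of $G$, let $\gamma$ be that fact. Otherwise it fails at a site of $\alpha$. It then also fails at $M$, since $\{\alpha\}$ is exact and meets $G$ only in $M$. In this case, choose $\gamma\in G$ arbitrarily.

By minimality, every $\beta\in G\setminus\{\gamma\}$ now yields a chain. So every path that starts at $\gamma$ contains at most $k$ facts.

Root the tree at $\gamma$ and consider a value $c\notin M$ of $G$. For each child fact of $c$, let $K$ be the set of facts in its subtree and put
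$$Z_K=\mathrm{Sol}(K\cup\{\alpha\},\lambda)|_{M\cup\{c\}}.$$
As $\{\alpha\}$ is exact, we have $|\lambda(M)|\le s$. So all $Z_K$ are subsets of one set of size at most $s^2$.

If $c$ had more than $s^2$ children, some $Z_K$ would contain the intersection of the others. Every solution of $(G\setminus K)\cup\{\alpha\}$ would then extend to $K$. Removing $K$ would thus preserve (C3), contrary to minimality.

Hence every fact has at most $s^3$ facts directly below it, and $|G|\le\sum_{i<k}s^{3i}<n$. This is a contradiction. ∎

*Proof of Theorem 2.* By Theorem 1, it suffices to consider locality. If $\mathsf H$ is $n$-local, then Condition 1 holds by Lemma 7. By Lemmas 5 and 8, all chains have length at most $n$. The converse is Lemma 10. ∎

## D Proofs for Section 5

Fix an exact, definably annotated fact $\alpha$ and a site $M$ of $\alpha$. Let $U=\lambda(M)$, so that $|U|\le s$. All other facts considered below share only values from $M$ with $\alpha$.

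For a set $W$ of values outside $M$, let $\mathrm{Val}(W)$ be the set of valuations of $M\cup W$ whose restriction to $M$ lies in $U$. We write $\mathrm{Val}(c)$ for $\mathrm{Val}(\{c\})$. This set has at most $s^2$ elements.

Let $\delta$ be an annotated fact, and let $W$ be the set of its values outside $M$. For a family $X$ of sets $X_c\subseteq\mathrm{Val}(c)$, define
$$S(\delta,X)=\{h\in\mathrm{Val}(W)\mid h\text{ restricts to a solution of }\delta,\text{ and }h|_{M\cup\{c\}}\in X_c\text{ for all }c\in W\}.$$
This set also has at most $s^2$ elements. The family $X$ *supports* $\delta$ if

- $S(\delta,X)|_M=U$;
- $S(\delta,X)|_{M\cup\{c\}}=X_c$ for all $c\in W$;
- $S(\delta,X)|_N=\lambda(N)$ for all sites $N$ of $\delta$.

**Lemma 11.** *Let $F\cup\{\alpha\}$ be annotated, with $F$ an $M$-forest. It is exact if and only if some family supports all facts of $F$.*

*Proof.* "⇒". Take $X_c=\mathrm{Sol}(F\cup\{\alpha\},\lambda)|_{M\cup\{c\}}$. Then $S(\delta,X)$ contains the restrictions of all solutions, which gives "⊇" in the three equations. The inclusions "⊆" hold by definition.

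"⇐". By the second equation, every element of $S(\delta,X)$ extends fact by fact to the component of $\delta$. By the first equation, every element of $U$ therefore extends to every component. It also extends to $\alpha$, which is exact. Hence all elements of the sets $S(\delta,X)$, and all solutions of $\alpha$, extend to solutions of $F\cup\{\alpha\}$. Exactness follows from the third equation and the exactness of $\alpha$. ∎

A *state* is a triple $(X_c,Y_c,Z_c)$ of subsets of $\mathrm{Val}(c)$, taken up to the name of $c$. There are at most $\kappa=2^{3s^2}$ states. We build $M$-trees rooted at a value, together with their states, by three operations.

- **Leaf.** A single value $c$ receives any state $(X_c,Y_c,\mathrm{Val}(c))$.
- **Merge.** Two trees with states $(X_c,Y_c,Z_c)$ and $(X_c,Y_c,Z'_c)$ are joined at their roots. The result has state $(X_c,Y_c,Z_c\cap Z'_c)$.
- **Step.** Take an exact, definably annotated fact $\delta$ and a value $c\notin M$ of $\delta$. At each other value $d\notin M$ of $\delta$, attach a tree with some state $(X_d,Y_d,Z_d)$. These states are the *inputs*. Choose $X_c$ and $Y_c$, and set $Z_c=\mathrm{Val}(c)$. The resulting tree has root $c$ and state $(X_c,Y_c,S(\delta,Z)|_{M\cup\{c\}})$.

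Trees that are combined are first made disjoint outside $M$. By induction, the third component of a state consists of exactly those elements of $\mathrm{Val}(c)$ that extend to a simultaneous solution of all facts in the tree.

A step is *ordinary* if both $X$ and $Y$ support $\delta$. Let $\Sigma$ be the set of states generated by leaves, merges, and ordinary steps. Define a directed graph $\Gamma_{\alpha,M}$ on the set of all states as follows.

- A state is *initial* if it results from a step in which $Y$ supports the fact and all inputs are in $\Sigma$, followed by a merge with a state from $\Sigma$.
- There is an *edge* from $\sigma$ to $\sigma'$ if $\sigma'$ results from an ordinary step with one input $\sigma$ and all other inputs in $\Sigma$, followed by a merge with a state from $\Sigma$.
- A state $\sigma$ is *final* if there are an exact, definably annotated fact $\gamma$ and states for its values outside $M$, one equal to $\sigma$ and the others in $\Sigma$, with two properties. First, $X$ supports $\gamma$. Second, $S(\gamma,Z)|_N\ne\lambda(N)$ for $N=M$ or for some site $N$ of $\gamma$.

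**Lemma 12.** *Let $k\ge3$. There is a chain of length $k$ with the given $\alpha$ and $M$ if and only if $\Gamma_{\alpha,M}$ has a walk with $k-2$ edges from an initial to a final state.*

*Proof.* "⇒". By (C2) and Lemma 11, there is a family $X$ that supports all facts of $G\setminus\{\beta\}$, and a family $Y$ that supports all facts of $G\setminus\{\gamma\}$. Extend both arbitrarily to all values of $G$ outside $M$.

Root $G$ at $\gamma$ and compute the state of the subtree at each value. Subtrees that do not contain $\beta$ have states in $\Sigma$. The states at the $k-1$ values on the path from $\beta$ to $\gamma$ form a walk. Its first state is initial, and its last state is final by (C3).

"⇐". Carry out the operations that witness the walk. Let $\beta$ be the fact used for the initial state and $\gamma$ the fact used for the final state. We obtain an $M$-tree $G$ with families $X$ and $Y$. The family $X$ supports all facts except possibly $\beta$, and $Y$ supports all facts except possibly $\gamma$.

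We check that the annotations of the individual facts are compatible. A site $N\subseteq M$ is annotated with $U|_N$ in every fact that has it, including $\alpha$. Any other site $N$ shared by two facts is contained in $M\cup\{c\}$ for a shared value $c$. Since $k\ge3$, these two facts are not $\beta$ and $\gamma$. So they are both supported by $X$ or both supported by $Y$. Accordingly, both annotate $N$ with $X_c|_N$ or both annotate it with $Y_c|_N$.

Now (C1) holds by construction and (C2) by Lemma 11. The set $S(\gamma,Z)$ consists of the restrictions of the solutions of $G\cup\{\alpha\}$ to $M$ and the values of $\gamma$. This gives (C3). ∎

*Proof of Theorem 3.* The algorithm has three phases.

*Checking Condition 1.* There are at most $s2^s$ pairs $(I,A)$. For each of them, expand $I$ by a unary relation $\{a\}$ for every $a\in A$, obtaining $I_A$. The condition for $(I,A)$ says that $\mathcal P(I_A)\to I_A$. This is decidable in exponential time (Chen and Larose 2017), by the following argument.

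We may replace $I_A$ with its core $C$. If $\mathcal P(C)\to C$, then composing with an automorphism gives a homomorphism that maps every $\{a\}$ to $a$. In that case, arc consistency decides whether a partial map into $C$ extends to a homomorphism. So it suffices to construct a map $\mathcal P(C)\to C$ one value at a time, keeping it arc consistent, and to verify the result.

If Condition 1 fails, reject.

*Listing the exact, definably annotated facts.* Up to renaming, there are single exponentially many facts $\delta$. Each has at most $s$ homomorphisms into members of $\mathsf H$. Its exact annotations are the annotations $N\mapsto T|_N$, where $T$ is a set of such homomorphisms. It remains to test whether each $V=T|_N$ is definable, that is, whether $[Q_V]_N=V$.

Since $|V|\le s$, the instance $Q_V$ has single exponential size. By Lemma 1, $[Q_V]_N\subseteq[\{\delta\}]_N$. So there are at most $s$ valuations $f$ to test, and for each of them $f(N)$ is a site of $I_f$. By Condition 1, $f\in[Q_V]_N$ if and only if some homomorphism $Q_V\to\mathcal P(I_f)$ maps each $m\in N$ to $\{f(m)\}$. Arc consistency decides this in time polynomial in the sizes of $Q_V$ and $I_f$.

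*Checking Condition 2.* For each of the single exponentially many choices of $\alpha$ and $M$, compute $\Sigma$ and $\Gamma_{\alpha,M}$. A step is specified by an annotated fact, the placement of values from $M$ in it, its root, and at most $s$ states. So there are single exponentially many steps. Each can be checked in single exponential time, and the same holds for the witnesses of final states.

By Lemma 12, chain lengths are unbounded if and only if one of these graphs has a cycle that is reachable from an initial state and from which a final state is reachable. Accept if and only if there is no such cycle. The algorithm is correct by Theorem 2 and runs in single exponential time.

*Constructing a basis.* If the algorithm accepts, then every walk from an initial to a final state has fewer than $\kappa$ edges. So all chains have length at most $\kappa+1$. By Lemma 10 and the proof of Theorem 1, $\mathcal O_n$ is a basis for $n=s^{3(\kappa+1)}$, which is double exponential in $s$.

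There are at most triple exponentially many annotated instances with at most $n$ facts, up to renaming. Their expansions, and all instances $Q_V$ involved, have at most double exponential size. Thus brute force enumeration of homomorphisms computes $\mathcal O_n$ in triple exponential time. ∎

*Proof of Theorem 4.* We identify a valuation of a singleton with its image.

"⇐". Let $I$ be aperiodic. We show that $\{I\}$ is 2-local. Let $G$ be 2-exact and $f\in\lambda(M)$. By 2-exactness, $\lambda(\{u\})\ne\emptyset$ for every value $u$ of $G$. For each fact $R(u,v)$ of $G$, exactness of that fact implies that $R$ restricts to a bijection from $\lambda(\{u\})$ to $\lambda(\{v\})$.

The label of a closed walk at $u$ therefore permutes the finite set $\lambda(\{u\})$. By aperiodicity, it fixes this set pointwise. So every $a\in\lambda(\{u\})$ extends, by transport along walks, to a homomorphism on the connected component of $u$.

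Choose $u\in M$ and $a=f(u)$. The resulting homomorphism agrees with $f$, because $f$ extends to a homomorphism of a fact with site $M$ and $I$ is injective. On the other components, start from any admitted value.

"⇒". Assume $a\cdot w^m=a$ and $a\cdot w\ne a$. Given $n$, choose $j>n+2$ with $j\equiv1\pmod m$. Let $G$ be a cycle that spells $w^j$ starting from a value $u$, where inverse letters give backward edges.

Annotate $u$ with the orbit $\{a\cdot w^i\mid i\ge0\}$, and transport this set along the cycle. For FGTGD, annotate the two-element site of each edge with the graph of the corresponding bijection. Every proper subinstance is a disjoint union of paths and is exact. So $G$ is $n$-exact.

No homomorphism maps $u$ to $a$, since $a\cdot w^j=a\cdot w\ne a$. Hence $\{I\}$ is not local, and Theorem 1 applies. ∎

## E Proofs for Section 6

*Proof of Theorem 5.* Identify the values of $J$ with $\mathbb F_3$. We use that, for $m\ge1$, every homomorphism $J^m\to J$ is a projection followed by a permutation (Greenwell and Lovász 1974).

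Let $\bar c=(c_0,c_1,c_2)$. For a non-empty relation $\rho\subseteq\mathbb F_3^k$, let $U_\rho$ consist of the valuations $(\bar c,\bar x)\mapsto(0,1,2,\bar r)$ with $\bar r\in\rho$. Let $q_\rho(\bar c,\bar x)$ be $Q_{U_\rho}$, read as a conjunctive query with answer variables $\bar c,\bar x$.

Every vertex of a power of $J$ lies in a triangle. So each answer variable $y$ and its image $\pi(y)$ are both adjacent to the two ends of some edge. Hence every homomorphism $Q_{U_\rho}\to J$ gives them the same image. It follows that the answers to $q_\rho$ in $J$ are exactly the tuples $\tau(0,1,2,\bar r)$, with $\tau$ a permutation and $\bar r\in\rho$.

Consider a TGD over such relations $\rho$ that holds on $\mathbb F_3$. Replace each atom $\rho(\bar x)$ with $q_\rho(\bar c,\bar x)$, using the same $\bar c$ throughout. Since the image of $\bar c$ determines $\tau$, this *translation* holds in $J$.

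We use the unary relations $\mathbb F_3$, $\{0\}$, and $\{1\}$, the binary relations $=$ and $\ne$, and the graphs of addition and multiplication. Here $=$ is treated as an ordinary relation symbol. With variables ranging over the unary relation $\mathbb F_3$, finitely many TGDs express the following:

- $=$ is an equivalence relation that is compatible with all these relations;
- the two constants, all sums, and all products exist and are unique up to $=$;
- the axioms of commutative rings with unit hold, as do $3x=0$ and $x^3=x$;
- $x\ne y$ holds if and only if $(x-y)^2=1$.

Let $\mathcal O$ contain their translations. Add TGDs stating that every $R$-fact implies the existence of a symmetric triangle. Also add TGDs stating that, for every symmetric triangle $\bar c$, every value $x$ satisfies $q_{\mathbb F_3}(\bar c,x)$, and $R(x,y)$ is equivalent to $q_{\ne}(\bar c,x,y)$. Then $\mathcal O$ is finite and $J\models\mathcal O$.

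Let $B$ be a non-empty model of $\mathcal O$, and fix a symmetric triangle $\bar c$ in $B$. Factor $B$ by the equivalence relation $q_=(\bar c,\cdot,\cdot)$. The quotient map is surjective, and it preserves and reflects facts. So $B$ and its quotient satisfy the same TGDs.

The quotient is a commutative ring with $3x=0$ and $x^3=x$, in which $R(x,y)$ holds exactly if $(x-y)^2=1$. A subring generated by $t$ elements is a quotient of
$$\mathbb F_3[x_1,\dots,x_t]/(x_1^3-x_1,\dots,x_t^3-x_t)\cong\mathbb F_3^{3^t}.$$
It is therefore isomorphic to $\mathbb F_3^m$ for some $m\ge0$, and the instance induced on it is $J^m$.

Every match of a rule body lies in such a subring, and $J^m$ satisfies all TGDs that hold in $J$. So the quotient, and hence $B$, satisfies all these TGDs. Thus $\mathcal O$ is a finite basis of $J$. ∎
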